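# Exact Network Calculus Delays in FIFO Networks with Simple Routing and Deadlines Shorter than the Traffic Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source in IEEE TSN or IETF DetNet may send a given number of packets per interval. The worst-case delay of such flows is known at one FIFO node. We study it end to end, without regulators and in any topology, including cyclic dependencies. We assume the classical network-calculus model (rate-latency service curves, no limit on line rates) and simple routing: two routes share at most one stretch. If every deadline is shorter than the interval of its flow by at least one packet time, then all deadlines are met if and only if one explicit inequality holds for each flow. When these inequalities hold, their left-hand sides are the exact worst-case delays, and regulators that restore the source constraints cannot reduce them. The restriction on deadlines is sharp: for every $\varepsilon>0$, the problem is coNP-hard with deadlines of $1+\varepsilon$ intervals. The upper bound extends to arbitrary routes and finite line rates. With a common maximum packet length, guaranteed rate $R$ and line rate $c>R$, it is within a factor $1/(1-R/c)$ of the worst case in trees, and a corrected version is exact in daisy chains with local sources.

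## I. Introduction

Time-sensitive networks must guarantee the end-to-end delay of every packet. Their standards describe a flow $f$ by an interval $\tau_f$, a number $K_f$ of packets per interval, and a maximum packet length $L_f$. Mohammadpour, Stai and Le Boudec [1] showed that translating this description into bits loses information, and they found the exact worst-case delay at one FIFO node. They closed by suggesting that flows be re-shaped at the packet level, so that their bound would also apply inside a network.

What an application needs is the worst case over its whole path, and this is much harder to obtain. Without re-shaping, the delay at one node increases the bursts at the next, and a FIFO network can be unstable at arbitrarily small load [5]. The general exact method is restricted to feed-forward networks with concave bit-level arrival curves, and it solves an integer program of exponential size [6].

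We solve the problem for flows whose packets are due before one interval has elapsed, a common requirement for control traffic. Assume that node $i$ offers a rate-latency service curve with rate $R_i$ and latency $T_i$, that line rates are not limited, and that two routes share at most one stretch of nodes. Let $R_{fg}$ be the smallest rate on the stretch shared by $f$ and $g$. Let $B_g=K_g$ for sliding intervals and $B_g=2K_g$ for fixed intervals. Define

$$
\Delta_f=\sum_{i\text{ on the path of }f}T_i+\sum_{g\text{ meets }f}\frac{B_gL_g}{R_{fg}}-\frac{L_f}{R_{ff}},\tag{1}
$$

where the second sum includes $g=f$. Our main result, Theorem 3, states that deadlines $d_f\le\tau_f-L_f/R_{ff}$ are all met **if and only if** $\Delta_f\le d_f$ for every $f$. In that case $\Delta_f$ is the exact worst-case delay. The network may have cyclic dependencies, the intervals may differ by any factor, and no fixed point has to be computed. In this setting the question of re-shaping is also settled: restoring the source constraints, in packets or in bits, never lowers the worst case (Corollary 1).

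One interval is where tractability ends. With deadlines of $1+\varepsilon$ intervals the problem is coNP-hard, and the worst-case delay is NP-hard to approximate within any factor below 2. This holds even in feed-forward networks with a single rate, packet length and interval (Theorem 5).

The upper bound behind these results (Theorem 1) allows arbitrary routes, super-additive service curves and finite line rates. It requires only that a quantity computed along each flow's own path fit within that flow's arrival curve. With finite line rates we prove exactness under further assumptions only (Theorems 2 and 4).

Section II reviews earlier work and Section III gives the model. Section IV presents the delay bound and Section V its tightness. Section VI treats longer deadlines. Section VII compares the bound with existing ones, Section VIII gives a numerical example, and Section IX concludes. The longer proofs are in the appendices.

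## II. Related Works

For concave bit-level arrival curves, exact FIFO delays are known in sink trees with token buckets [8] and, through the integer program mentioned above, in feed-forward networks [6]. A relaxation of polynomial size gives upper bounds and handles cyclic dependencies [7]. Exact analysis of feed-forward networks is NP-hard in the fluid model of [9]. Staircase arrival curves can be propagated node by node [10], after which the per-node bounds are added. Per-hop bounds are also added in networks with interleaved regulators [11], [12]. Jiang [4] recently derived output and superposition rules for the TSN traffic specification. He observed that the specification degrades from hop to hop and concluded that re-shaping may be necessary.

The closest earlier result is the route-interference theorem of Chlamtac, Faragó, Zhang and Fumagalli [13]; see also [14] and [3, Section 6.4]. It concerns slotted networks with equal packets and equal links. If the spacing between the packets of each flow exceeds the number of times other flows join its route, then its queuing delay is at most that number. Otel and Le Boudec [15] and Rizzo and Le Boudec [16] extended this approach to heterogeneous networks and obtained sufficient conditions and upper bounds. Our proof of Theorem 1 takes its central idea from the "super chains" of this line of work: a sequence of busy periods that contains two packets of one flow is continued along the path of that flow. We carry it out for min-plus service curves, which give no guarantee per busy period, and with an accounting that loses nothing. For the latter we rely on the observation of [1], [2] that a packet's own length does not contribute to its queuing delay.

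The shape of (1), where a competitor is charged once, at the slowest shared node, is also familiar. It appears in the pay-multiplexing-only-once analysis [17], in delay composition for real-time pipelines [18], and in the trajectory approach [19]. The difficulty is to know how many packets of each competitor must be charged. In the trajectory approach this number grows with the jitters of both the competitor and the flow of interest. In Theorem 1 it depends only on the competitor's own path.

Our contribution is an upper bound that is attained, the resulting necessary and sufficient test, and the location of the complexity threshold. We know of no earlier exact test of this kind for unregulated FIFO networks with cyclic dependencies.

## III. System Model and Prerequisites

### A. System Model

The network has finitely many nodes and flows and is initially empty. A node is a FIFO queue with its output link. Flow $f$ follows a fixed path with no repeated node, and its packets have lengths in $(0,L_f]$.

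Packet $n$ has length $l_n$. At node $i$, it arrives at time $A^i_n$, starts transmission at $Q^i_n$, and leaves at $D^i_n=Q^i_n+l_n/c_i$. This is also its arrival time at the next node. Its emission time $a_n$ is its arrival time at its first node. A node transmits one packet at a time, in the order $\prec_i$ of its queue.

We allow $c_i=\infty$. If this holds at all nodes, we say that *line rates are unlimited*. This is the classical model, in which a node is known only by its service curve.

Simultaneous arrivals may be queued in any order, subject to two conventions that are automatic when line rates are finite. First, links preserve the order of packets. Second, all arrivals (pairs of a packet and a node) can be listed in one sequence that respects time, the order of every queue, and the path of every packet.

Node $i$ offers a service curve $\beta_i$. That is, if $I(t)$ and $O(t)$ count the bits received and transmitted before $t$, then for every $t$ there is $s\le t$ with $O(t)\ge I(s)+\beta_i(t-s)$. We assume that $\beta_i(0)=0$ and that $\beta_i$ is wide-sense increasing, continuous, unbounded and super-additive. When $c_i$ is finite, we also assume that $\beta_i$ is $c_i$-Lipschitz. The rate-latency curve $R_i[t-T_i]^+$ with $R_i\le c_i$ is the main example. We write

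$$\gamma_i(x)=\sup\{t\ge0:\beta_i(t)\le x\}$$

for the upper pseudo-inverse. In the rate-latency case, $\gamma_i(x)=T_i+x/R_i$. For $m\preceq_i n$, let $S_i(m,n)$ be the total length of the packets of node $i$ from $m$ included to $n$ excluded.

**Lemma 1.** *The function $\gamma_i$ is strictly increasing and sub-additive, and $\gamma_i(x+l)\ge\gamma_i(x)+l/c_i$. Node $i$ satisfies its service curve if and only if, for every packet $n$,*

$$Q^i_n\le\max_{m\preceq_i n}\big\{A^i_m+\gamma_i(S_i(m,n))\big\}.\tag{2}$$

The necessity of (2) is Lemma 1 of [2]. Appendix A gives a full proof.

### B. Packet-Level Arrival Curves

Flow $f$ has a packet-level arrival curve $\alpha_f$ at its source: it emits at most $\alpha_f(t)$ packets in any window $[s,s+t)$. The function $\alpha_f$ is integer-valued, wide-sense increasing and left-continuous. Define the *burst* and the *interval* of $f$ by

$$B_f=\lim_{t\downarrow0}\alpha_f(t)\ge1,\qquad \tau_f=\sup\{t:\alpha_f(t)\le B_f\}.$$

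Since $\alpha_f$ is integer-valued, $\tau_f>0$. This first plateau has no counterpart in a bit-level token bucket, and our exact results rest on it.

The TSN specification has two readings [1]. A *sliding interval* $(\tau,K)$ allows $K$ packets in every window of length $\tau$. It is equivalent to $\alpha(t)=K\lceil t/\tau\rceil$, so $B=K$. A *fixed interval* $(\tau,K)$ allows $K$ packets in each of a series of consecutive windows of length $\tau$, whose offset is unknown. It implies $\alpha(t)=K\lceil t/\tau\rceil+K$ for $t>0$, so $B=2K$. A fixed interval is stronger than this arrival curve, and our lower bounds respect the stronger constraint.

A *trace* is a behavior of the network that satisfies all source and node constraints. The worst-case delay $W_f$ is the supremum, over all traces, of the end-to-end delays of the packets of $f$.

### C. Meetings

A *meeting* of $g$ with $f$ is a maximal run of nodes that are consecutive, in the same order, on both paths. A flow meets itself once, on its whole path. The routing is *simple* if any two flows meet at most once.

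Routing is simple in every tree of full-duplex links. More generally, it is simple when routes are unique shortest paths for symmetric positive link costs. Indeed, suppose that two routes use the directed links $(a,b)$ and $(c,d)$ in opposite orders. Then $\mathrm{dist}(a,d)>\mathrm{dist}(b,c)$ and $\mathrm{dist}(c,b)>\mathrm{dist}(d,a)$, which is impossible. So they use them in the same order, and by uniqueness they coincide in between. Rings and meshes routed in this way can have cyclic dependencies.

## IV. End-to-End Delay Bounds for Packet-Level Arrival Curves

When a flow $f$ is under discussion, we number its nodes $1,\dots,H$. For $i<H$, let $\Lambda_i$ be the largest $L_g$ among the flows that go from node $i$ to node $i+1$.

Let $N=(N_g)$ be a vector of positive integers. For each meeting of a flow $g$ with $f$, take $N_g$ items of length $L_g$. A *placement* puts each item on one node of its meeting. Its value is $\sum_{i=1}^H\gamma_i(x_i)$, where $x_i$ is the total length put on node $i$. Let $V_f(N)$ be the largest value of a placement, and let $V'_f(N)$ be the largest value when one item of $f$ is left out. Define

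$$
\Theta_f(N)=V_f(N)+\sum_{i<H}\frac{\Lambda_i}{c_i},\qquad
\Delta_f(N)=V'_f(N)+\sum_{i<H}\frac{\Lambda_i}{c_i}+\frac{L_f}{c_H}.
$$

**Theorem 1.** *Consider a network as in Section III, with any topology, routes and line rates. Assume that*

$$\alpha_g(\Theta_g(N))\le N_g\quad\text{for every flow }g.\tag{3}$$

*Then $W_f\le\Delta_f(N)$ for every flow $f$. In particular, if*

$$\Theta_g(B)\le\tau_g\quad\text{for every flow }g,\tag{4}$$

*then $W_f\le\Delta_f(B)$ for every flow $f$.*

The proof is in Appendix B. It bounds the delay of a packet by the weight of a chain of packets that wait for one another along its path. If a chain contains too many packets of some flow $g$, we continue it along the path of $g$ and obtain an earlier chain that is too heavy. Hence there is no first chain that is too heavy.

Condition (4) compares $\tau_g$ with a quantity computed on the path of $g$ alone. A packet of another flow may stay in the network for many intervals $\tau_g$, and still only one burst of $g$ per meeting is charged to it.

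*Example.* With rate-latency service curves, the best placement puts each item on the slowest node of its meeting. Let $R_\sigma$ be the smallest rate on meeting $\sigma$, and $R_{ff}$ the smallest rate on the path of $f$. Then

$$
\Theta_f(N)=\sum_{i=1}^HT_i+\sum_g\ \sum_{\text{meetings }\sigma\text{ of }g\text{ with }f}\frac{N_gL_g}{R_\sigma}+\sum_{i<H}\frac{\Lambda_i}{c_i},
$$

$$
\Delta_f(N)=\Theta_f(N)-L_f\Big(\frac1{R_{ff}}-\frac1{c_H}\Big).\tag{5}
$$

For one node, $\Delta_f(B)$ is the rate-latency bound of [1]. For simple routing and unlimited line rates, it is (1).

## V. Tightness of the Bounds

The lower bound needs no assumption on the intervals.

**Theorem 2.** *Assume that every flow meets $f$ at most once. Then $W_f\ge\Delta_f(B)$ in each of the following cases:*

*(a) line rates are unlimited;*

*(b) all flows that meet $f$ start on its path and have the same maximum packet length;*

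*(c) all flows that meet $f$ start on its path, and the nodes of this path have rate-latency service curves with the same rate.*

*In each case the value $\Delta_f(B)$ is approached or exceeded by traces in which every flow $g$ emits at most $B_g$ packets in all.*

The proof is in Appendix C. It sorts the packets by the node on which they are placed and injects them so that every queue of the path sees this order. Cases (b) and (c) allow arbitrary line rates. Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** *Consider a network of any topology, with simple routing and unlimited line rates.*

*(i) If (4) holds, then $W_f=\Delta_f(B)$ for every flow $f$.*

*(ii) Assume rate-latency service curves and deadlines $d_f\le\tau_f-L_f/R_{ff}$. Then $W_f\le d_f$ for all $f$ if and only if $\Delta_f\le d_f$ for all $f$, with $\Delta_f$ given by (1). In that case $W_f=\Delta_f$ for all $f$.*

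*Proof.* Item (i) follows from Theorems 1 and 2(a). For (ii), suppose that $\Delta_f\le d_f$ for all $f$. By (5), $\Theta_f(B)=\Delta_f+L_f/R_{ff}\le\tau_f$, so (i) applies. If instead $\Delta_f>d_f$ for some $f$, then $W_f>d_f$ by Theorem 2(a). ∎

**Corollary 1.** *In the setting of Theorem 3, insert minimal per-flow or interleaved regulators anywhere. Let them enforce, for each flow $g$, either $\alpha_g$ or a bit-level arrival curve that is at least $L_g\alpha_g$. If (4) holds, no worst-case delay decreases. If deadlines as in Theorem 3(ii) are all met with the regulators, they are all met without them.*

*Proof.* In the traces of Theorem 2, flow $g$ has at most $B_g$ packets, so it conforms to these curves everywhere. A minimal regulator does not delay conformant traffic [11]. The traces therefore remain possible, and the worst-case delay of $f$ with regulators is at least $\Delta_f(B)$. Now apply Theorem 3. ∎

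With finite line rates, packets that join the path over the same link cannot arrive together. We bound this line-shaping effect in networks with uniform parameters.

Say that $f$ has *separate side branches* if two conditions hold. First, every flow meets $f$ at most once. Second, whenever a flow crosses a node before meeting $f$, every other flow that meets $f$ and crosses this node follows the same route from there to the path of $f$. In a tree of full-duplex links every flow has this property, because a link that points towards a path has only one route to it.

Let $v_i$ be the largest value of $\sum B_g$ over a set of flows that join the path of $f$ at node $i$ over one input link. Let $v_i=1$ if no flow joins there over a link.

**Theorem 4.** *Assume that all flows have maximum packet length $L$, and that all nodes have line rate $c<\infty$ and rate-latency service curves of rate $R\le c$. Assume that (4) holds and that $f$ has separate side branches. Then*

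$$
\Big(1-\frac Rc\Big)\Delta_f(B)\ \le\ \Delta_f(B)-\frac Lc\sum_{i=1}^H(v_i-1)\ \le\ W_f\ \le\ \Delta_f(B)-\frac Lc(v_1-1).
$$

*In particular, the last inequality is an equality if $v_i=1$ for all $i\ge2$.*

The proof is in Appendix D. Equality thus holds for every flow in a daisy chain of switches, when flows are generated at the switches themselves. It also holds in a ring of such switches if no route is longer than a third of the ring. Indeed, the side branches of $f$ could then fail to be separate only if $f$ and two other routes covered the ring with overlaps.

## VI. Deadlines Longer than the Interval

One may ask whether a more elaborate formula extends Theorem 3 to longer deadlines. Unless P = NP, no formula that can be evaluated in polynomial time does.

**Theorem 5.** *Fix a rational $\varepsilon\in(0,1]$. Consider feed-forward networks with simple routing, unlimited line rates and rate-latency nodes of rate 1. All flows have maximum packet length 1 and the same sliding interval $(\tau,1)$, and $\Theta_g(2B)\le(1+\varepsilon)\tau$ for every $g$. For a given flow $f$ of such a network, it is NP-hard to distinguish $W_f\le1$ from $W_f\ge2$.*

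*Consequently, approximating $W_f$ within a factor below 2 is NP-hard, and deciding whether deadlines $d_g\le(1+\varepsilon)\tau$ are all met is coNP-hard.*

The proof is in Appendix E. Once a packet can be delayed by a full interval, the next packet of its flow can catch up with it. A flow then acts as a threshold gate: it delivers two packets together only if it has met enough interference. Two layers of such gates evaluate a Boolean formula.

The factor 2 cannot be increased for these networks, up to one packet time of $f$. Theorem 1 applies to them with $N=2B$, and (5) with Theorem 2 gives $W_f\le\Delta_f(2B)\le2W_f+L_f/R_{ff}$. The length of the packets of $f$ plays no role in the reduction, so hardness persists when the last term is negligible.

## VII. Comparison with Existing Bounds

A method that adds per-node bounds can lose a factor $H$. Let $M\ge2$ flows with $B_g=1$ and $L_g=L$ share a path of $H$ nodes of rate $R$, with zero latency and unlimited line rates. Each node can delay a packet by $(M-1)L/R$. Under (4), this is also the exact delay of the whole path.

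Methods that analyze a whole path, such as [6]–[8], need concave arrival curves. For a sliding interval $(\tau,1)$ the smallest such curve is the token bucket $L(1+t/\tau)$. At one rate-latency node, this translation costs at most one packet time [1]. In a network its cost is unbounded, whatever analysis is applied afterwards.

**Proposition 1.** *For every integer $n\ge1$ and every $\delta>0$ there is a tandem of $n$ unit-rate nodes, with unlimited line rates and sliding-interval flows of at most two hops, that satisfies (4) and has the following property. Replacing the source constraints by their token buckets multiplies the exact worst-case delay of one flow by at least $n-\delta$.*

The proof is in Appendix F.

## VIII. Numerical Illustration

Consider a ring of 30 switches. Each switch generates one flow, which crosses 10 consecutive ports clockwise and sends one packet of at most 1000 bytes per sliding interval of 500 µs. Every port has $c=1$ Gbps, $R=500$ Mbps and $T=12$ µs. Thus $L/c=8$ µs and $L/R=16$ µs.

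Each flow meets 18 others. Hence $\Delta_f(B)=10\cdot12+18\cdot16+10\cdot8=488$ µs and $\Theta_f(B)=496$ µs, so (4) holds. Nine flows reach the first port of $f$ over the ring, so $v_1=9$. Theorem 4 gives $W_f=488-8\cdot8=424$ µs.

For comparison, the bound of [1] is $12+9\cdot16+8=164$ µs per port. Line shaping cannot bring a per-port bound below $164-8\cdot8=100$ µs. This delay occurs when the nine packets in transit arrive back to back and the packet of $f$ is queued last.

| Approach | End-to-end delay bound |
|---|---|
| Packet-level re-shaping at every hop, with the bound of [1] | 1640 µs |
| No re-shaping, any sum of per-port bounds | at least 1000 µs |
| No re-shaping, Theorem 1 | 488 µs |
| No re-shaping, Theorem 4 (exact) | 424 µs |

With a deadline of one interval, the first two approaches reject a network that meets all its deadlines.

## IX. Conclusion

For simple routing and deadlines at least one packet time shorter than the intervals, the classical network-calculus model admits an exact end-to-end analysis in closed form, in any topology. One burst per flow gives the worst case, and restoring the source constraints inside the network brings no gain in worst-case delay. Just beyond one interval, exact analysis is intractable.

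Two cases are not solved here. For streams whose deadlines span many intervals, such as audio and video, Theorem 1 gives only an upper bound, and only when (3) has a solution. With finite line rates, the exact delay outside the cases of Theorems 2 and 4 remains open. Our bound can then be loose, in particular when $R$ is close to $c$ and many flows join over one link.

## Appendix A. Proof of Lemma 1

We drop the node index and number the packets $1,2,\dots$ in queue order.

Since $\beta$ is continuous and unbounded, $\gamma(x)$ is finite and $\beta(\gamma(x))=x$. So $\gamma$ is strictly increasing. If $t>\gamma(x)+\gamma(y)$, write $t=t_1+t_2$ with $t_1>\gamma(x)$ and $t_2>\gamma(y)$. Then $\beta(t)\ge\beta(t_1)+\beta(t_2)>x+y$, which proves sub-additivity. The Lipschitz property gives $\beta(\gamma(x)+l/c)\le x+l$, hence $\gamma(x+l)\ge\gamma(x)+l/c$.

Assume that the service curve holds, and apply it at $t=Q_n$. For some $s\le Q_n$,

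$$I(s)+\beta(Q_n-s)\le O(Q_n)\le S(1,n).$$

Thus $I(s)=S(1,m)$ for some $m\le n$ with $A_m\ge s$. It follows that $\beta(Q_n-A_m)\le S(m,n)$, which gives (2).

Conversely, assume (2) and fix $t$. If all packets leave before $t$, take $s=t$. Otherwise let $n$ be the first packet with $D_n\ge t$. Then $O(t)=S(1,n)+c[t-Q_n]^+$, where the last term is zero if $c=\infty$. Let $m$ attain the maximum in (2), and let $s=\min(t,A_m)$. Then $I(s)\le S(1,m)$ and $t-s\le\gamma(S(m,n))+[t-Q_n]^+$. Hence $\beta(t-s)\le S(m,n)+c[t-Q_n]^+$, and $I(s)+\beta(t-s)\le O(t)$. ∎

## Appendix B. Proof of Theorem 1

Fix a trace. The packets of one flow have the same order at all nodes of its path.

**Step 1: blocks.** A pair $[m,n]$ with $m\preceq_i n$ is a *block* of node $i$ if

$$A^i_k<A^i_m+\gamma_i(S_i(m,k))\quad\text{whenever }m\prec_i k\preceq_i n.\tag{6}$$

If $[m,n]$ is a block and $m\preceq_i k\preceq_i n$, then $[m,k]$ is a block.

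Let $\mu_i(n)$ be the last packet that attains the maximum in (2). Then $[\mu_i(n),n]$ is a block. Indeed, for $m=\mu_i(n)\prec_i k\preceq_i n$, sub-additivity gives

$$A^i_k+\gamma_i(S_i(k,n))<A^i_m+\gamma_i(S_i(m,n))\le A^i_m+\gamma_i(S_i(m,k))+\gamma_i(S_i(k,n)).$$

**Step 2: chains.** Let $p$ be a packet of a flow $f$, and let $[m,p]$ be a block at the $j$th node of $f$. This block defines a *chain of $p$*, which consists of one block $[m_i,n_i]$ at each node $i\le j$ of $f$. Set $[m_j,n_j]=[m,p]$. Then, for $i=j-1,\dots,1$:

- $n_i$ is the first packet $q\succeq_{i+1}m_{i+1}$ that comes from node $i$;
- $m_i=\mu_i(n_i)$.

Since links preserve order, every packet $q$ that goes from node $i$ to node $i+1\le j$ satisfies

$$q\succeq_{i+1}m_{i+1}\ \Longrightarrow\ q\succeq_i n_i\succeq_i m_i.\tag{7}$$

Applying this to $p$ shows, by downward induction, that $n_i$ exists and that $p\succeq_i n_i$ for all $i\le j$.

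We say that the chain *ends* at the arrival $(p,j)$. Its *start time* is $t^*=A^1_{m_1}$ and its *weight* is

$$\omega=\sum_{i\le j}\gamma_i(S_i(m_i,n_i))+\sum_{i<j}\frac{l_{n_i}}{c_i}.$$

A packet $q$ is *covered* at node $i$ if $m_i\preceq_i q\preceq_i n_i$. It is *charged* there if, in addition, $q\ne n_i$. Chains have three properties.

(C1) *A packet is charged at no more than one node of each meeting of its flow with $f$.* If $q$ is charged at some node, then (7) gives $q\succeq_i n_i$ at all earlier nodes $i$ of that meeting.

(C2) *Every covered packet $q$ of $f$ has $a_q\ge t^*$.* By (7), $q\succeq_1m_1$.

(C3) $A^j_{m_j}+\gamma_j(S_j(m_j,p))\le t^*+\omega$. This follows by adding, for $i<j$, the inequalities

$$A^{i+1}_{m_{i+1}}\le A^{i+1}_{n_i}=D^i_{n_i}\le A^i_{m_i}+\gamma_i(S_i(m_i,n_i))+\frac{l_{n_i}}{c_i}.$$

**Step 3: changing path.**

**Lemma 2.** *Let a chain $\mathcal C$ of a packet of $f$ cover two packets $q_0$ and $q$ of a flow $g$, with $q_0$ before $q$, at nodes of the same meeting of $g$ with $f$. Let $h$ be the first node of this meeting at which $q$ is covered. Then some chain of $q$ ends at $(q,h)$ and has weight greater than $a_q-a_{q_0}$.*

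*Proof.* Let $q_0$ be covered at node $h_0$ of the meeting. If $h_0>h$, then (7) gives $q_0\succeq_h n_h\succeq_h q$, which is false. So $h_0\le h$.

Next, $q\ne m_h$. Otherwise $q_0\prec_h m_h$, so $h_0<h$ and node $h-1$ belongs to the meeting. Then $q$ comes from node $h-1$, so $n_{h-1}=q$. This contradicts the choice of $h$.

Let $\mathcal C'$ be the chain of $q$ defined by the block $[m_h,q]$, and let $t'$ and $\omega'$ be its start time and weight. It runs along the path of $g$. Inside the meeting the two paths coincide, so $\mathcal C'$ and $\mathcal C$ have the same blocks at the nodes of the meeting that precede $h$. Hence $\mathcal C'$ covers $q_0$ if $h_0<h$. It also does if $h_0=h$, because then $m_h\preceq_h q_0\prec_h q$. By (C2) for $\mathcal C'$, $a_{q_0}\ge t'$. By (6), and (C3) for $\mathcal C'$,

$$a_q\le A^h_q<A^h_{m_h}+\gamma_h(S_h(m_h,q))\le t'+\omega'\le a_{q_0}+\omega'.\qquad∎$$

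**Step 4: no chain is too heavy.** Write $\Theta_g=\Theta_g(N)$. By (3), the first and last of any $N_g+1$ packets of $g$ are emitted at least $\Theta_g$ apart.

We claim that, for every flow $f$, every chain of a packet of $f$ has weight at most $\Theta_f$. Suppose not. Among the counterexamples over all flows, choose one whose end $(p,j)$ comes first in the list of arrivals. Let $f$ be the flow of $p$.

Suppose that, for every flow $g$, at most $N_g$ packets of $g$ are charged in each meeting. By (C1), the charged packets then form part of a placement, with lengths at most those of the items. The $\gamma_i$ are nonnegative and increasing, and $l_{n_i}\le\Lambda_i$ for $i<j$. So $\omega\le\Theta_f$, contrary to our choice.

Hence $N_g+1$ packets of some flow $g$ are charged in one meeting. Apply Lemma 2 to the first of them and the last, $q$. We obtain a chain of $q$ that ends at $(q,h)$ and has weight greater than $\Theta_g$. Packet $q$ is charged at some node $i$ of the meeting with $h\le i\le j$, and there $q\prec_i n_i\preceq_i p$. In the list of arrivals, therefore,

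$$(q,h)\le(q,i)<(p,i)\le(p,j).$$

This is an earlier counterexample, and the claim is proved. Together with Lemma 2, the claim gives:

(C4) *No chain covers more than $N_g$ packets of a flow $g$ in one meeting. In particular, no block contains more than $N_g$ packets of $g$.*

**Step 5: the delay.** Let $p$ be a packet of $f$, and take the chain defined by $[\mu_H(p),p]$ at the last node. By (2), (C3) and (C2),

$$D^H_p\le t^*+\omega+\frac{L_f}{c_H},\qquad t^*\le a_p.\tag{8}$$

Packet $p$ is covered, and it is never charged because $p\succeq_i n_i$ for all $i$. By (C4), at most $N_f-1$ packets of $f$ are charged, and at most $N_g$ packets of any other flow $g$ are charged in each meeting. By (C1), $\omega\le V'_f(N)+\sum_{i<H}\Lambda_i/c_i$. So (8) gives $D^H_p-a_p\le\Delta_f(N)$.

Finally, left-continuity gives $\alpha_g(t)\le B_g$ for $t\le\tau_g$. So (4) implies (3) with $N=B$. ∎

## Appendix C. Proof of Theorem 2

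Call a node *lazy* if (2) is an equality for every packet. By Lemma 1, a lazy node satisfies its service curve, its transmissions do not overlap, and its departure times are strictly increasing. Call a node *eager* if it transmits every packet as early as possible. An eager node has $Q^i_n=\max_m\{A^i_m+S_i(m,n)/c_i\}$, so it satisfies (2) as well. In our traces the nodes of $f$ are lazy and all other nodes are eager.

**Step 1: construction.** Every flow $g$ that meets $f$ emits $B_g$ packets of length $L_g$, and the other flows are silent. Let $p$ be one of the packets of $f$. Take any placement of the other packets. Let $k(q)$ be the node on which $q$ is placed, and let $s(q)$ be the first node of its meeting. Set $s(p)=0$ and $k(p)=H+1$. Choose a total order $\prec$ in which $k$ is nondecreasing, so that $p$ is last. Each flow emits its packets in this order.

Fix $\eta>0$ and emit $p$ at a large time $a_p$. We build the trace along the path of $f$. At node $i$, call *through packets* those that come from node $i-1$. At node 1, the only through packet is $p$. By induction, the through packets arrive at distinct times and in the order $\prec$.

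Let each packet with $s(q)=i$ arrive less than $\eta$ before the first through packet that follows it in $\prec$. Choose these times so that all arrivals at node $i$ are distinct and in the order $\prec$. Since node $i$ is lazy, the induction continues.

The sources can produce these arrivals. In cases (b) and (c) they are on the path. In case (a), packets cross the nodes off the path in zero time, and ties there are broken by $\prec$. No packet returns to the path after leaving it.

Each flow $g$ emits at most $B_g$ packets, at distinct times, so it conforms to $\alpha_g$. A fixed-interval flow also satisfies its own constraint: put a window boundary at the emission of its $(K_g+1)$th packet.

**Step 2: the delay of $p$.** For $0\le i\le H$, let $\lambda_i$ be the first packet in $\prec$ with $s(q)\le i<k(q)$. Thus $\lambda_0=\lambda_H=p$. Put $D^0_p=a_p$.

Let $m$ be the first packet of node $i$ with $k(m)\ge i$. The first through packet with $k\ge i$ is $\lambda_{i-1}$. So either $m=\lambda_{i-1}$, or $m$ arrives less than $\eta$ before $\lambda_{i-1}$. The packets of node $i$ from $m$ included to $\lambda_i$ excluded are exactly those placed on node $i$. Since the node is lazy,

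$$D^i_{\lambda_i}\ge D^{i-1}_{\lambda_{i-1}}-\eta+\gamma_i(x_i)+\frac{l_{\lambda_i}}{c_i}.$$

Adding these inequalities and letting $\eta\to0$, we obtain for every placement

$$W_f\ge\sum_{i=1}^H\gamma_i(x_i)+\sum_{i<H}\frac{l_{\lambda_i}}{c_i}+\frac{L_f}{c_H}.\tag{9}$$

**Step 3: choice of the placement.** In cases (a) and (b), $l_{\lambda_i}/c_i=\Lambda_i/c_i$ for every placement. A placement of value $V'_f(B)$ then makes the right-hand side of (9) equal to $\Delta_f(B)$.

In case (c) all placements have the same value, and we need one with $l_{\lambda_i}=\Lambda_i$. Rank the packets by length, breaking ties in a fixed way. For $1\le i<H$, let $u_i$ be the highest-ranked packet that goes from node $i$ to node $i+1$. For $q\ne p$, set $k(q)=1+\max\{i:u_i=q\}$ if this set is nonempty, and $k(q)=s(q)$ otherwise. Then $s(u_i)\le i<k(u_i)$.

Let $q\ne u_i$ also satisfy $s(q)\le i<k(q)$. If $q=p$, then $u_i\prec q$. Otherwise $q=u_{i'}$ with $i'=k(q)-1>i$. Packet $q$ goes from node $i$ to node $i+1$, so it ranks below $u_i$. Hence $u_i$ does not go from node $i'$ to node $i'+1$, and $k(u_i)\le i'<k(q)$. Again $u_i\prec q$. Thus $\lambda_i=u_i$, whose length is $\Lambda_i$. ∎

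## Appendix D. Proof of Theorem 4

Let $\nu_i$ be the sum of $B_g$ over the flows whose meeting with $f$ begins at node $i$, minus one if $i=1$. By (5),

$$\Delta_f(B)=\sum_{i=1}^H\Big(T_i+\frac{\nu_iL}{R}+\frac Lc\Big).$$

Since $v_i-1\le\nu_i$, the first inequality of the theorem follows.

**Lower bound.** Use the packets of Appendix C, with lazy nodes on the path and eager nodes elsewhere. Proceed along the path. Let $p$ arrive at node $i$ at time $t_i$. Let the packets that join there over a common link arrive back to back, the last one less than $\eta$ before $t_i$. Let the other packets emitted at node $i$ arrive at distinct times less than $\eta$ before $t_i$.

Emit each joining packet at the time that produces this arrival if it never waits. Since side branches are separate, a node crossed before joining is shared only with packets that follow the same route to the path. These are spaced by multiples of $L/c$, so none of them waits. The source constraints hold as in Appendix C.

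At node $i$, these $\nu_i$ packets arrive ahead of $p$ and no earlier than $t_i-\eta-(v_i-1)L/c$. The node is lazy, so

$$D^i_p-t_i\ge T_i+\frac{\nu_iL}{R}+\frac Lc-(v_i-1)\frac Lc-\eta.$$

Add over $i$ and let $\eta\to0$.

**Upper bound.** If no flow reaches node 1 over a link, the bound is Theorem 1. Otherwise fix an input link of node 1 that attains $v_1$. Take any trace, a packet $p$ of $f$, and the chain used in (8). Let $Y\le v_1L$ be the total length of the charged packets that came over this link. The count in Step 5 of Appendix B gives

$$\omega+\frac Lc\le\Delta_f(B)-\frac{v_1L-Y}{R}.$$

By (7), each of these packets satisfies $q\succeq_1m_1$. It precedes $p$ at the node where it is charged, hence also at node 1. So all of them reach node 1 during $[t^*,a_p]$. They use one link of rate $c$, so $a_p-t^*\ge(Y-L)/c$. By (8) and $R\le c$,

$$D^H_p-a_p\le\Delta_f(B)-\frac{v_1L-Y}{R}-\frac{Y-L}{c}\le\Delta_f(B)-(v_1-1)\frac Lc.\qquad∎$$

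## Appendix E. Proof of Theorem 5

We reduce from 3-SAT. Take a formula with $r$ clauses, each on three distinct variables. Let $M=2r+10$ and $\tau=\lceil(4r+24)/\varepsilon\rceil$.

**Step 1: the network.** Each clause $C$ has one *literal node* $(C,v)$ of latency 0 for each of its variables $v$. It also has a node $U_C$ of latency $M$ and a node $U'_C$ of latency $\tau-1-M$. Three further nodes $X,Y,Z$ have latencies $0$, $\tau-2r$ and $0$. The flows are as follows.

- For each variable $v$, flow $x_v$ crosses the nodes $(C,v)$ in increasing order of $C$.
- For each clause $C$, flow $y_C$ crosses the nodes of its negative literals, then $U_C$, the nodes of its positive literals, $U'_C$, and $X$.
- Flow $z$ crosses $X$, $Y$ and $Z$.
- Flow $f$ crosses $Z$ only.

Two flows share at most one node. The network is feed-forward: list the nodes clause by clause, followed by $X,Y,Z$. For $x_v$, $y_C$, $z$ and $f$, the values of $\Theta(2B)$ are at most $2r+2$, $\tau+2r+7$, $\tau+4$ and $4$. All are at most $(1+\varepsilon)\tau\le2\tau$.

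So Theorem 1 applies with $N=2B$. Every delay is at most $(1+\varepsilon)\tau$, and the delay of $x_v$ is at most $2r+1$. By (C4), a block contains at most two packets of each flow.

**Step 2: if the formula is satisfiable, then $W_f\ge2$.** Fix a satisfying assignment and choose one true literal in each clause. All packets have length 1. Flow $x_v$ emits one packet, at time 0 if $v$ is false and at time $M$ if $v$ is true. Each $y_C$ emits at times $0$ and $\tau$, flow $z$ emits at $\tau$ and $2\tau$, and $f$ emits at $2\tau$. Ties are broken in the order $x,y,z,f$, and by order of emission within a flow. Packets wait only where stated below.

The first packet of $y_C$ waits $M$ at $U_C$ and $\tau-1-M$ at $U'_C$. It reaches the node of the chosen literal together with the packet of $x_v$ and behind it, and waits 1 there. So it reaches $X$ at time $\tau$, together with the second packet of $y_C$.

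The first packet of $z$ thus arrives behind $2r$ packets. It waits $2r$ at $X$ and $\tau-2r$ at $Y$, and it reaches $Z$ at time $2\tau$ with the second packet of $z$. The packet of $f$ arrives behind both and waits 2. All these waits satisfy (2).

**Step 3: bounds valid in every trace.** At a node of latency $T$, let $m=\mu(n)$. Inequality (2) and $Q_n\ge A_n$ apply, and $m$ is at least as good as $n$ in the maximum. Thus

$$Q_n-A_n\le T+S(m,n)-(A_n-A_m),\qquad A_n-A_m\le S(m,n).\tag{10}$$

We call $[m,n]$ the block of $n$, and $A_n-A_m$ its span.

By (10) and (C4), a packet of $y_C$ waits at most 3 at a literal node and at most $M+1$ at $U_C$. So packets of $y_C$ reach every node up to $U'_C$ at least $\tau-M-10>3$ apart. Packets of $x_v$ reach any node at least $\tau-2r-1>3$ apart. At these nodes the block of a packet has span at most 3, so it contains at most one packet of each flow. Therefore:

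- a packet of $y_C$ waits at most $M$ at $U_C$ and at most $\tau-1-M$ at $U'_C$;
- it waits at most 1 at $(C,v)$, and it waits there only if a packet of $x_v$ arrived less than 1 earlier.

In particular, it reaches $X$ at most $\tau+2$ after its emission.

Likewise, a packet of $z$ waits at most $2r+1$ at $X$. Packets of $z$ therefore reach $Y$ more than 1 apart, and each waits at most $\tau-2r$ there.

**Step 4: if $W_f>1$, then the formula is satisfiable.** Suppose that a packet of $f$ waits more than 1. Its block has span at most $3<\tau$, so it contains no other packet of $f$. By (10), it contains two packets of $z$ and has span less than 1. These two were emitted at least $\tau$ apart. So the first, $z_1$, took more than $\tau-1$ to reach $Z$, and it waited more than $2r-1$ at $X$.

Shift time so that $z_1$ arrives at $X$ at time $\tau$. Its block has span at most $2r+1<\tau$, so it contains no other packet of $z$. By (10), it contains two packets of every $y_C$ and has span less than 1.

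Fix $C$, and let the first of these two packets be emitted at time $a$. The second is emitted by time $\tau$, so $a\le0$. The first reaches $X$ after time $\tau-1$. Hence $a>-3$, and this packet takes more than $\tau-1$ to reach $X$. By Step 3 it waits more than $M-3$ at $U_C$, and it waits at some literal node $(C,v)$. Select that literal.

If the literal is negative, the packet reaches $(C,v)$ during $[a,a+2]$, so a packet of $x_v$ arrives there during $(-4,2]$. If it is positive, the packet reaches $(C,v)$ during $(a+M-3,\,a+M+2]$, so a packet of $x_v$ arrives there during $(M-7,\,M+2]$.

Suppose that a variable $v$ is selected with both signs. Then two arrivals of packets of $x_v$ are separated by more than $M-9=2r+1$ and by less than $M+6$. They cannot belong to the same packet, whose delay is at most $2r+1$. They cannot belong to different packets, whose arrivals are at least $\tau-2r-1\ge M+6$ apart. So the selected literals are consistent, and they satisfy every clause.

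The network has polynomial size, which proves the first statement. For the statement on deadlines, give $f$ the deadline 1 and every other flow the deadline $(1+\varepsilon)\tau$. All deadlines are met if and only if the formula is unsatisfiable. ∎

## Appendix F. Proof of Proposition 1

Take nodes $1,\dots,n$ of rate 1 and latency 0, and flows $0,\dots,n$. Flow $k$ crosses those of the nodes $k$ and $k+1$ that exist. For a small $\eta>0$, let $L_k=\eta^k$, $K_k=1$ and $\tau_k=\eta^{k-1}(1+\eta+\eta^2)$. Then (4) holds, and Theorem 3 gives $W_n=L_{n-1}$.

Now constrain flow $k$ only by the token bucket with burst $L_k$ and rate $L_k/\tau_k$. Let flow 0 send $b_0=L_0$ bits to node 1 at time $t_1=0$. Suppose that $b_{k-1}$ bits of flow $k-1$ reach node $k$ at time $t_k$, and let them leave at once.

Flow $k$ emits a packet of length $L_k$ at $t_k$, just behind them. It then emits $L_kb_{k-1}/\tau_k$ further bits in equal, evenly spaced packets of length at most $L_k$, the last one at $t_{k+1}=t_k+b_{k-1}$. This conforms to its token bucket. By (2), node $k$ may hold all these packets until $t_{k+1}$. At that time it releases $b_k=L_k(1+b_{k-1}/\tau_k)$ bits together.

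The ratio $\varphi_k=b_k/L_k$ satisfies $\varphi_0=1$ and $\varphi_k=1+\varphi_{k-1}/(1+\eta+\eta^2)$. The first packet of flow $n$ waits $b_{n-1}=\varphi_{n-1}L_{n-1}$, and $\varphi_{n-1}\to n$ as $\eta\to0$. ∎
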